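# Disagreement Time of Recurrent Averaging Inequalities: A Tight $n\log^2 n$ Bound for Line Networks with Self-Influence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proskurnikov, Calafiore and Cao showed that, under connectivity, reciprocity and positivity assumptions, all solutions of the recurrent averaging inequality (RAI) $x(k+1)\le W(k)x(k)$ reach consensus. We study how far this conclusion can be strengthened quantitatively, by counting the instants at which a solution with values in $[0,1]$ has diameter at least $\varepsilon\le 1/4$. For $n$ agents on a line whose self-weights are at least $\eta$, every sequence of weights admits a solution with $\Omega(\eta^4n\log^2n/\varepsilon)$ such instants. For fixed $\eta\le1/2$ this order is optimal: we construct periodic weights that attain it. Every constant choice of weights on the line gives $\Omega(n^2/\varepsilon)$. On an arbitrary connected undirected graph, the construction gives $O(n\log^4n/\varepsilon)$.

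**Keywords:** Consensus, averaging inequality, time-varying network, lower bound, pursuit–evasion

## 1. Introduction

Many models of coordination and opinion formation are built on the iteration

$$x(k+1)=W(k)x(k),\qquad k=0,1,\dots,\tag{1}$$

with row-stochastic $n\times n$ matrices $W(k)$. Proskurnikov, Calafiore and Cao (2020) studied its relaxation, the *recurrent averaging inequality*

$$x(k+1)\le W(k)x(k).\tag{2}$$

They proved that (2) still forces consensus for broad classes of weights, and applied this to truth-seeking agents, signed networks and distributed fixed-point algorithms. Their results, like the continuous-time ones of Proskurnikov and Cao (2017) and Proskurnikov and Calafiore (2020), are asymptotic. The contraction constant in the proof of their reciprocity criterion is exponentially small in $n$.

### 1.1. Disagreement time of an averaging inequality

The solutions of (2) have no uniform convergence rate. A solution may rest at a consensus vector for any length of time, after which one agent lowers its value. Each such event, however, lowers the eventual common value, so a bounded solution can afford only a limited amount of disagreement.

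Call a solution of (2) *normalized* if $x(k)\in[0,1]^n$ for all $k$, and write $\operatorname{osc}x=\max_ix_i-\min_ix_i$. The *disagreement time* and the *total disagreement* of the sequence $W(\cdot)$ are

$$N(\varepsilon)=\sup_x\big|\{k:\operatorname{osc}x(k)\ge\varepsilon\}\big|,\qquad \gamma=\sup_x\sum_{k\ge0}\operatorname{osc}x(k),$$

where $x$ ranges over normalized solutions. Clearly $\varepsilon N(\varepsilon)\le\gamma$. We ask how small these quantities can be on a given communication graph when the whole sequence $W(\cdot)$ may be chosen in advance.

### 1.2. Contribution and paper organization

We answer this question for the line graph, under the self-influence assumption $w_{ii}(k)\ge\eta$ that is standard in the theory of time-varying RAIs. For fixed $\eta\le1/2$ and all $\varepsilon\le1/4$, the best possible values of $\varepsilon N(\varepsilon)$ and $\gamma$ are both of order $n\log^2n$. The lower bound is the main result. It requires no symmetry, periodicity or reciprocity, and no lower bound on the off-diagonal weights. The matching weights are periodic, and the construction extends to all connected undirected graphs with two more logarithmic factors.

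Section 2 fixes the notation and Section 3 recalls related work. Section 4 states the new results, and Section 5 applies them to an opinion model. The proofs of the theorems are in Section 6, and Section 7 concludes.

## 2. Preliminaries and notation

Throughout, $n\ge2$, logarithms are binary, and $c,C$ denote positive absolute constants whose values may change. The vector of ones is $\mathbf 1$ and the coordinate vectors are $\mathbf e_j$. We put $\Phi(t,s)=W(t-1)\cdots W(s)$ and $\Phi(s,s)=I$.

The sequence $W(\cdot)$ is *supported* on an undirected graph $\mathcal G$ if $w_{ij}(k)=0$ whenever $i\ne j$ are not adjacent. On the *line*, $i$ and $j$ are adjacent when $|i-j|=1$.

**Assumption 1 (Self-influence).** There is $\eta>0$ such that $w_{ii}(k)\ge\eta$ for all $i,k$.

Probability vectors $\pi(k)$ form an *absolute probability sequence* if $\pi(k)^\top=\pi(k+1)^\top W(k)$. Such a sequence defines the *backward chain* $(X_k)_{k\ge0}$, with

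$$\mathbb P(X_k=i)=\pi_i(k),\qquad \mathbb P(X_k=j\mid X_{k+1},X_{k+2},\dots)=w_{X_{k+1},j}(k).$$

If $z$ solves (1), then $z_{X_k}(k)$ is a martingale in decreasing time.

For a solution of (2), the maximum $M(k)=\max_ix_i(k)$ does not increase. Fix $\varepsilon\in(0,1)$ and a normalized solution, and call $k$ *bad* if $\operatorname{osc}x(k)\ge\varepsilon$. For $\beta\in\{0,\varepsilon/2,\varepsilon,\dots\}$, the *phase* $\beta$ is the time interval on which $M(k)\in(\beta+\varepsilon/2,\beta+\varepsilon]$. There are fewer than $2/\varepsilon$ nonempty phases, and they contain all bad instants. At a bad instant of phase $\beta$ one has $\min_ix_i(k)\le\beta$.

For an irreducible stochastic matrix $W$, let $h_{ij}$ be the expected hitting time of $j$ from $i$, with $h_{jj}=0$, and let $t_{\rm hit}=\max_{i,j}h_{ij}$. We use two standard facts (Aldous and Fill, 2002, Chapters 3 and 5). If $W$ is reversible with stationary distribution $\pi$, then

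$$(v_i-v_j)^2\le(h_{ij}+h_{ji})\,\langle v,(I-W)v\rangle_\pi\qquad\forall v\in\mathbb R^n,\tag{3}$$

where $\langle u,v\rangle_\pi=\sum_i\pi_iu_iv_i$. If $W$ is supported on the line, then it is reversible and

$$h_{1n}+h_{n1}=\sum_{i=1}^{n-1}\frac1{\pi_iw_{i,i+1}}.\tag{4}$$

## 3. Known results

### 3.1. Averaging equations and inequalities

For constant $W$, the RAI establishes consensus exactly when $W$ is primitive (Proskurnikov et al., 2020, Theorem 2). For time-varying weights, it suffices that Assumption 1 holds, the nonzero weights are uniformly positive, and the graphs are repeatedly strongly connected (ibid., Corollary 1).

Quantitative results are available for the equation (1). Nedić et al. (2009) obtain convergence times quadratic in $n$ for doubly stochastic weights. Olshevsky and Tsitsiklis (2011) prove a quadratic lower bound on the line for a class of time-invariant averaging algorithms. These results do not determine $N(\varepsilon)$, because a solution of (2) can keep creating new disagreement.

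### 3.2. Moving targets

We relate $N(\varepsilon)$ to the probability that the backward chain meets a moving target. For time-homogeneous chains, such questions were studied by Sousi and Winkler (2014) and Oliveira and Peres (2018). The latter show that a stationary lazy reversible chain avoids any given trajectory for $t$ steps with probability at most $(1-1/t_{\rm hit})^t$.

The closest predecessor of our lower bound is the hunter–rabbit game. A randomized hunter who moves at unit speed on an $n$-cycle needs order $n\log n$ steps to catch an invisible jumping rabbit (Adler et al., 2003; Babichenko et al., 2014). This is sharp, and is attained by a hunter who draws a random speed and remembers it. Our additional logarithm comes from two further properties of the backward chain: it has no memory beyond its position and the time, and it has positive holding probabilities.

## 4. New results: disagreement time of RAIs

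### 4.1. Time-invariant RAI

Constant weights provide a benchmark. The second statement below is a counterpart for RAIs of the Oliveira–Peres bound.

**Theorem 1.** *Let $W(k)\equiv W$ and $\varepsilon\in(0,1)$.*

1. *If $W$ is reducible, then $N(\varepsilon)=\infty$. Otherwise $N(\varepsilon)\ge(1-\varepsilon)t_{\rm hit}/\varepsilon$.*
2. *If $W$ is irreducible and reversible, with $w_{ii}\ge1/2$ for all $i$, then $N(\varepsilon)\le16\,t_{\rm hit}/\varepsilon$.*
3. *If $W$ is supported on the line, then $N(\varepsilon)\ge(1-\varepsilon)(n-1)^2/\varepsilon$.*

### 4.2. Time-varying case: a lower bound for all weights

**Theorem 2.** *Let $\varepsilon\in(0,1/4]$. Every sequence of stochastic matrices has $N(\varepsilon)\ge n/(8\varepsilon)$. If the sequence is supported on the line and satisfies Assumption 1, then*

$$N(\varepsilon)\ge c\,\eta^4\,\frac{n\log^2n}{\varepsilon}.$$

### 4.3. Weights attaining the bound

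**Theorem 3.** *Every connected undirected graph $\mathcal G$ on $n$ nodes supports a periodic sequence $W(\cdot)$ with $w_{ii}(k)\ge1/2$ such that*

$$\gamma\le\begin{cases}Cn\log^2n,&\text{if $\mathcal G$ has a Hamiltonian path,}\\ Cn\log^4n,&\text{in general.}\end{cases}$$

*The union of the graphs of $W(k)$ over one period is strongly connected.*

By periodicity, the nonzero weights are uniformly positive, with a bound depending on $n$. These weights therefore satisfy the sufficient condition quoted in Section 3.1. Combining the three theorems gives the following.

**Corollary 1.** *Fix $\eta\in(0,1/2]$ and let $\varepsilon\in(0,1/4]$. Over all sequences supported on the line with self-weights at least $\eta$, the infima of $\varepsilon N(\varepsilon)$ and of $\gamma$ are $\Theta(n\log^2n)$, with constants depending only on $\eta$. For constant sequences, both quantities are $\Omega(n^2)$.*

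### 4.4. Discussion

The two logarithms can be explained informally as follows. Regard $\pi_i(k)$ as the influence of agent $i$ at time $k$. The weights of Theorem 3 move packets of influence back and forth, and a passing packet dilutes any local disagreement.

Packets are needed at each of about $\log n$ length scales. The total influence is one, so each scale receives a share of about $1/\log n$. Each scale then contributes about $n\log n$ to $\gamma$, and these contributions add up. Theorem 2 shows that, under Assumption 1, no other mechanism does better on the line.

## 5. Application: truth seekers of changing identity

The lower bound is already attained within a linear opinion model. Let $y^*\in\mathbb R$ be a true value. At each instant $k\ge1$, at most one agent is *informed* and sets $y_i(k)=y^*$. The other agents average: $y_i(k)=(W(k-1)y(k-1))_i$.

Consider the instants at which some agent is informed and yet

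$$\max_i|y_i(k)-y^*|>\tfrac12\max_i|y_i(0)-y^*|.$$

Let $N_*$ be the supremum of their number, over all initial opinions and all choices of informed agents.

**Corollary 2.** *For every $W(\cdot)$, one has $N(1/4)/8-1\le N_*\le N(1/2)$. Hence, on the line with self-weights at least a fixed $\eta\le1/2$, the best possible value of $N_*$ is $\Theta(n\log^2n)$.*

*Proof.* The errors $|y_i(k)-y^*|$, divided by the largest initial error, form a normalized solution of (2). An informed agent has zero error, which gives the upper bound.

For the lower bound, take $\varepsilon=1/4$ and a normalized solution $x$. Choose a phase $\beta$ containing at least one eighth of its bad instants. Let $y^*=0$ and $y(0)=\mathbf1$. At each bad instant $k\ge1$ of this phase, inform an agent with $x_i(k)\le\beta$. By induction, $y(k)\ge(x(k)-\beta\mathbf1)/\varepsilon$ throughout the phase, so $\max_iy_i(k)>1/2$ there. ∎

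## 6. Proofs of the technical results

### 6.1. Preliminary results

**Lemma 1.** *If $N(\varepsilon)<\infty$ for some $\varepsilon\in(0,1)$, then $\Phi(t,s)\to\mathbf1\pi(s)^\top$ as $t\to\infty$ for every $s$, where $\pi$ is an absolute probability sequence.*

*Proof.* Let $v\in[0,1]^n$. The sequence equal to $\mathbf1$ for $k<s$ and to $\Phi(k,s)v$ for $k\ge s$ is a normalized solution. Its diameter does not increase after time $s$, so it is below $\varepsilon$ at time $s+N(\varepsilon)$. By rescaling, $\operatorname{osc}\Phi(s+N(\varepsilon),s)v\le\varepsilon\operatorname{osc}v$ for all $v$ and $s$.

The ranges $[\min,\max]$ of a fixed column of $\Phi(t,s)$ are therefore nested intervals that shrink to a point. The identity $\Phi(t,s)=\Phi(t,s+1)W(s)$ gives the last assertion. ∎

A *target* is a finite set $A$ of pairs $(k,i)$, with at most one pair for each $k$. In the setting of Lemma 1, put

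$$\operatorname{cap}A=\mathbb P\big((k,X_k)\in A\text{ for some }k\big).$$

**Lemma 2.** *Let $\varepsilon\le1/4$, $N(\varepsilon)<\infty$ and $R>0$. Suppose that there are nonempty targets $A$, starting arbitrarily late, with $\operatorname{cap}A\le\min(1/2,|A|/R)$. Then $N(\varepsilon)\ge R/(8\varepsilon)$.*

*Proof.* Given such a target, let $u(k)=0$ before its first instant. From then on, let $u_i(k)=1$ if $(k,i)\in A$, and $u_i(k)=(W(k-1)u(k-1))_i$ otherwise. Then $u(k)\in[0,1]^n$ and $u(k+1)\ge W(k)u(k)$.

The number $\pi(k)^\top u(k)$ is the probability that $X$ meets $A$ at some instant not exceeding $k$. Hence $\min_iu_i(k)\le1/2$ for all $k$, and $u(k)\to(\operatorname{cap}A)\mathbf1$ by Lemma 1.

For $M\in[1/2,1]$, the sequence $x=M\mathbf1-2\varepsilon u$ is thus a normalized solution with at least $|A|$ bad instants. Eventually $x(k)\ge M'\mathbf1$, where $M'=M-4\varepsilon|A|/R$. If $M'\ge1/2$, lower the solution to $M'\mathbf1$, as (2) permits, and repeat with a later target. Starting from $M=1$, this process stops only when $4\varepsilon\sum|A|/R>1/2$. ∎

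**Lemma 3.** *If $\pi$ is a positive absolute probability sequence, then*

$$\gamma\le\sup_{s,j}\ \frac1{\pi_j(s)}\sum_{k\ge s}\operatorname{osc}\big(\Phi(k,s)\mathbf e_j\big).$$

*Proof.* For a normalized solution, put $f(0)=\mathbf1-x(0)$ and $f(s+1)=W(s)x(s)-x(s+1)$. These vectors are nonnegative, and $\mathbf1-x(k)=\sum_{s\le k}\Phi(k,s)f(s)$. Multiplying by $\pi(k)^\top$ gives $\sum_{s\le k}\pi(s)^\top f(s)\le1$. The claim follows because $\operatorname{osc}$ is a seminorm. ∎

### 6.2. Proof of Theorem 1

If $W$ is reducible, the indicator of a proper closed set of states is a constant solution of (2) with diameter one.

Otherwise, choose $j$ such that $h=(h_{ij})_i$ has largest entry $t_{\rm hit}$. Since $Wh\ge h-\mathbf1$, the sequence

$$x(k)=(1-\varepsilon)\mathbf1+\frac{\varepsilon}{t_{\rm hit}}(h-k\mathbf1),\qquad 0\le k\le\frac{(1-\varepsilon)t_{\rm hit}}{\varepsilon},$$

continued by zero, is a normalized solution. Its diameter is $\varepsilon$ at all the indicated instants. This proves statement 1.

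In (4), reversibility gives $\sum_i\pi_iw_{i,i+1}\le1/2$. By the Cauchy–Schwarz inequality, $h_{1n}+h_{n1}\ge2(n-1)^2$, and statement 3 follows.

For statement 2, fix a phase $\beta$ of a normalized solution, and let $v(k)$ be the positive part of $x(k)-\beta\mathbf1$. Then $0\le v(k+1)\le Wv(k)$. The spectrum of $W$ lies in $[0,1]$, so (3) gives

$$\|v(k+1)\|_\pi^2\le\langle v(k),Wv(k)\rangle_\pi\le\|v(k)\|^2_\pi-\frac{(\operatorname{osc}v(k))^2}{2t_{\rm hit}}.$$

At the start of the phase $\|v\|_\pi^2\le\varepsilon^2$, and at each of its bad instants $\operatorname{osc}v>\varepsilon/2$. Each phase thus has at most $8t_{\rm hit}$ bad instants. ∎

### 6.3. Proof of Theorem 2

We may assume $N(\varepsilon)<\infty$ and take $\pi$ from Lemma 1. At every instant some agent has $\pi_i(k)\le1/n$. Lemma 2, applied to one-point targets, gives $N(\varepsilon)\ge n/(8\varepsilon)$.

Now let $W(\cdot)$ be supported on the line and satisfy Assumption 1. We prove that for every $k_0$ there is a nonempty target $A$, at instants $k\ge k_0$, with

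$$|A|\le n,\qquad\operatorname{cap}A\le|A|/R,\qquad R=c\,\eta^4n\log^2n.\tag{5}$$

This suffices. If $R\ge2n$, Lemma 2 applies. If $R<2n$, the bound already proved gives $N(\varepsilon)\ge R/(16\varepsilon)$.

We measure position by cumulative influence. Steps 1–5 show that, in a fixed proportion of places and scales $\ell$, the chain has a substantial probability of remaining within distance $\ell$ after order $\ell\log B$ steps. Here $B$ is the size of a suitably chosen group of agents. Step 6 builds a target that exploits this slowness.

**Step 1: choice of the region and coordinates.** Put $\omega(b)=(1+\log b)^2$ and

$$\Lambda=\sup_{k,S}\frac{|S|\,\omega(|S|)}{\sum_{i\in S}\pi_i(k)},$$

where $k\ge k_0$ and $S$ ranges over nonempty sets of consecutive agents. Taking all agents shows that $\Lambda\ge n\log^2n$.

If $\Lambda=\infty$, the values $\pi_i(k)$, $k\ge k_0$, have infimum zero, and a one-point target satisfies (5). Otherwise they are all positive. Choose an instant and a set $S_*$ at which the ratio is at least $\Lambda/2$. Rename that instant $0$ and put $B=|S_*|$.

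Some $i\in S_*$ has $\pi_i(0)\le2\omega(B)/\Lambda$. So a one-point target satisfies (5) unless

$$\log B\ge C_0\eta^{-2},\tag{6}$$

where $C_0$ is an absolute constant, as large as we need. Assume (6) from now on.

Put $\kappa=4\Lambda/\omega(B)$, and call $m_i(k)=\kappa\pi_i(k)$ the *mass* of agent $i$. The set $S_*$ has mass at most $8B$ at time $0$. If $|S|\ge\sqrt B$, then $\omega(|S|)\ge\omega(B)/4$. By the definition of $\Lambda$, such a set of consecutive agents has mass at least $|S|$ at every $k\ge0$.

Let $F_i(k)=\sum_{j\le i}m_j(k)$. The *cell* of agent $i$ is $\mathcal C_i(k)=(F_{i-1}(k),F_i(k)]$, and the points $F_1(k),\dots,F_{n-1}(k)$ are the *marks*. Let $\#_k(I)$ be the number of marks in $I$, and put $\nu_k(y)=1+\#_k((-\infty,y))$. For $y\in(0,\kappa]$, this is the agent whose cell contains $y$.

Since $F_i(k)=\kappa\mathbb P(X_k\le i)$ and $|X_{k+1}-X_k|\le1$, we have $F_{i-1}(k)\le F_i(k+1)\le F_{i+1}(k)$. Consequently, for all real $y$ and all intervals $I=[y_1,y_2)$,

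$$|\nu_{k+1}(y)-\nu_k(y)|\le1,\qquad|\#_{k+1}(I)-\#_k(I)|\le2.\tag{7}$$

An interval with $r$ marks contains $r-1$ whole cells. The lower bound on masses therefore gives

$$\#_k(I)\le|I|+1\le2|I|\qquad\text{if }|I|\ge\sqrt B.\tag{8}$$

**Step 2: a tiling of space-time.** Let $a=2^{11}$. Let $H$ be the largest power of two not exceeding $B/a$, and $\lambda_0$ the smallest power of two with $\lambda_0\ge\sqrt B$. Choose an interval $I_*$ of length $16aH\in(8B,16B]$ containing the cells of $S_*$ at time $0$, and put $Q=[0,H)\times I_*$. Areas in $Q$ refer to counting measure in time and length in space. Dyadic spatial intervals are taken relative to $I_*$ and are closed on the left.

Consider a dyadic square $D=[k_D,k_D+\lambda)\times I_D$ of side $\lambda$. Its *flanks* are the two intervals of length $a\lambda$ adjacent to $I_D$. Call $D$ *fenced* if each flank contains at least $4\lambda$ marks at time $k_D$.

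Start with the squares of side $H$ in $Q$. Split a square into its four children whenever its side exceeds $\lambda_0$ and all four children are fenced. The final squares, called *tiles*, partition $Q$. Every tile of side less than $H$ is fenced. Let $\Omega$ be the union of the tiles of side $\lambda_0$. We claim that

$$|\Omega|\ge|Q|/64.\tag{9}$$

Fix $k\in[0,H)$, and let $D$ be a tile of side $\lambda>\lambda_0$ whose time range contains $k$. One of its children is not fenced. By (7), a flank of that child has at most $4\lambda$ marks at time $k$. The union of this flank and $I_D$ is an interval $J_D$ of length at least $a\lambda/2$. By (8),

$$\#_k(J_D)\le6\lambda\le12|J_D|/a.$$

All the intervals $J_D$ lie in an interval of length $17B$. Pass to a subfamily with the same union that covers each point at most twice. The union then contains at most $2\cdot17B\cdot12/a<B/4$ marks.

On the other hand, $\#_k(I_*)\ge B-1-2H\ge3B/4$ by (7). So the tiles of side $\lambda_0$ contain at least $B/2$ marks at time $k$. By (8), their total length is at least $B/4\ge|I_*|/64$. This proves (9).

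**Step 3: transport through fenced tiles.** Let $z(k)$, $k\ge s\ge0$, solve the equation (1). On $(0,\kappa]$, put

$$\bar z_k(y)=z_{\nu_k(y)}(k),\qquad G_k(y)=\int_0^y\bar z_k.$$

A fenced tile $D$ of side $\lambda$ has $I_D\subset(0,\kappa)$. Define its *transport* by

$$T(D)=\sum_{\max(s,k_D)\le k<k_D+\lambda}\ \int_{I_D}|G_{k+1}-G_k|.$$

We show that every family $\mathcal D$ of fenced tiles of a common side $\lambda$ satisfies

$$\sum_{D\in\mathcal D}T(D)\le\frac C\eta\,\lambda^{3/2}\,|\mathcal D|^{1/2}\,\|\bar z_s\|_{L^2}.\tag{10}$$

The argument compares transport with a mean absolute difference and then applies the Cauchy–Schwarz inequality. It is inspired by the use of "spread" in Paterson et al. (2009).

*One step and one cell.* Abbreviate $z_j=z_j(k)$, $w_{ij}=w_{ij}(k)$ and $m_i=m_i(k+1)$. Put

$$\rho_i=m_i\sum_jw_{ij}|z_j-z_i|,\qquad g_i(k)=m_i^2\sum_{j,j'}w_{ij}w_{ij'}|z_j-z_{j'}|.$$

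Assumption 1 gives $g_i(k)\ge2\eta m_i\rho_i$. For $i<n$, let $\alpha=m_iw_{i,i+1}$ and $\alpha'=m_{i+1}w_{i+1,i}$. Accounting for the exchange between agents $i$ and $i+1$ gives

$$F_i(k+1)=F_i(k)+\alpha-\alpha',\qquad G_{k+1}(F_i(k+1))=G_k(F_i(k))+\alpha z_{i+1}-\alpha'z_i.$$

Between $F_i(k)$ and $F_i(k+1)$, the slope of $G_k$ is $z_{i+1}$ if $\alpha>\alpha'$, and $z_i$ if $\alpha<\alpha'$. Hence

$$(G_{k+1}-G_k)(F_i(k+1))=\min(\alpha,\alpha')\,(z_{i+1}-z_i),$$

which has modulus at most $\rho_i$. For $i=n$ the left-hand side is zero.

The cell $\mathcal C_i(k+1)$ is covered by the old cells $\mathcal C_{i-1}(k),\mathcal C_i(k),\mathcal C_{i+1}(k)$. It overlaps $\mathcal C_{i\pm1}(k)$ in length at most $m_iw_{i,i\pm1}$. So both $|\bar z_k-z_i|$ and $|\bar z_{k+1}-z_i|$ have integral at most $\rho_i$ over it. It follows that $|G_{k+1}-G_k|\le3\rho_i$ on this cell, and

$$\int_{\mathcal C_i(k+1)}|G_{k+1}-G_k|\le\frac{3}{2\eta}\,g_i(k).\tag{11}$$

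*One tile.* Let $Z_k=z_{X_k}(k)$ and

$$e_i(k)=\kappa\,\mathbb E\big[(Z_k-Z_{k+1})^2;\ X_{k+1}=i\big].$$

Martingale increments are orthogonal, so $\sum_{k\ge s}\sum_ie_i(k)\le\kappa\mathbb EZ_s^2=\|\bar z_s\|^2_{L^2}$.

Let $D$ be fenced, with $I_D=[y_1,y_2)$. Put $t_0=\max(s,k_D)$ and $t_1=k_D+\lambda$; we may assume $t_0<t_1$. For $r=1,2,3$, let $S_r$ be the set of agents from $\nu_{k_D}(y_1)-r\lambda$ to $\nu_{k_D}(y_2)+r\lambda$.

By (7), only agents of $S_1$ have cells meeting $I_D$ during $[k_D,t_1]$. The event $E=\{X_{t_1}\in S_2\}$ occurs whenever $X$ visits $S_1$ in that period. On $E$, the chain stays in $S_3$ throughout the period. Because $D$ is fenced, the cells of $S_3$ at time $k_D$ lie in $I_D$ and its flanks. Therefore $\kappa\mathbb P(E)\le(2a+1)\lambda$.

Let $X'$ be an independent copy of $X$, with corresponding $Z'$ and $E'$. The difference $U_k=Z_k-Z_k'$ is a martingale in decreasing time. So $|U_k|-|U_{k+1}|$ has nonnegative conditional mean given both chains from time $k+1$ on. Also $U_{k+1}=0$ when $X_{k+1}=X'_{k+1}$, whence

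$$g_i(k)=\kappa^2\,\mathbb E\big[|U_k|-|U_{k+1}|;\ X_{k+1}=X'_{k+1}=i\big].$$

For fixed $k\in[t_0,t_1)$ and $i\in S_1$, these events are disjoint subsets of $E\cap E'$. Thus

$$\begin{aligned}
\sum_{k=t_0}^{t_1-1}\sum_{i\in S_1}g_i(k)&\le\kappa^2\,\mathbb E\big[|U_{t_0}|-|U_{t_1}|;\ E\cap E'\big]\\
&\le2\kappa^2\,\mathbb P(E)\,\mathbb E\big[|Z_{t_0}-Z_{t_1}|;\ E\big]\\
&\le2(\kappa\mathbb P(E))^{3/2}\Big(\kappa\,\mathbb E\big[(Z_{t_0}-Z_{t_1})^2;\ E\big]\Big)^{1/2}\\
&\le C\lambda^{3/2}e(D)^{1/2},
\end{aligned}$$

where $e(D)=\sum_{k=t_0}^{t_1-1}\sum_{i\in S_3}e_i(k)$. The last line uses orthogonality again, since $E$ is determined at time $t_1$. Together with (11), this gives $T(D)\le C\eta^{-1}\lambda^{3/2}e(D)^{1/2}$.

*Many tiles.* Tiles of side $\lambda$ whose time ranges contain a given instant have the same $k_D$. A cell at time $k_D$ lies within $I_D$ and its flanks for at most $2a+1$ of them. Hence $\sum_{D\in\mathcal D}e(D)\le(2a+1)\|\bar z_s\|_{L^2}^2$. The Cauchy–Schwarz inequality now gives (10).

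**Step 4: many strips are quiet.** Let $\theta=c_1\eta^2\le1$, where the small absolute constant $c_1$ is fixed in Step 5 independently of $C_0$. The *scales* are the powers of two $\ell\in[2\lambda_0,B^{3/4}]$. Let $L$ be their number, and let $K$ be the largest power of two not exceeding $\theta L/640$. For large $C_0$, (6) ensures that

$$\tfrac15\log B\le L\le\log B,\qquad K\ge1,\qquad K\ell<H\ \text{ for every scale }\ell.$$

An *$\ell$-strip* is a dyadic rectangle $P\subset Q$ of duration $K\ell$ and width $\ell$. Write $\lambda_D$ for the side of a tile $D$. Every tile with $\lambda_D\le\ell$ that meets $P$ lies inside $P$. Call $P$ *quiet* if it meets no tile of side greater than $\ell$ and

$$\sum_{D\subset P}(\lambda_D/\ell)^{5/2}\le\theta.\tag{12}$$

Summed over all scales, the area of the strips violating (12) is at most

$$\sum_\ell\frac{K\ell^2}\theta\sum_{D:\,\lambda_D\le\ell}\Big(\frac{\lambda_D}\ell\Big)^{5/2}=\frac K\theta\sum_D\lambda_D^2\sum_{\ell\ge\lambda_D}\Big(\frac{\lambda_D}\ell\Big)^{1/2}\le\frac{4K}\theta|Q|.$$

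Next, suppose an $\ell$-strip meets both $\Omega$ and a tile $D$ with $\lambda_D>\ell$. Its spatial interval lies in $I_D$, but the strip is not contained in $D$. Since dyadic intervals are nested, its time range contains that of $D$. For given $D$ and $\ell$, such strips therefore have area at most $K\ell\lambda_D$. Summing over $\ell<\lambda_D$ and over $D$ gives at most $K|Q|$.

By (9), the strips meeting $\Omega$ have area at least $|Q|/64$ at each scale. Consequently,

$$\sum_\ell\ \sum_{\text{quiet $\ell$-strips }P}|P|\ \ge\ \Big(\frac L{64}-\frac{5K}\theta\Big)|Q|\ \ge\ \frac{L|Q|}{128}.\tag{13}$$

**Step 5: quiet strips retain mass.** Let $P$ be a quiet $\ell$-strip with spatial interval $J$, and let $s<t$ lie in its time range. All tiles of $P$ are fenced, so $J\subset(0,\kappa)$. Let $z=z^{s,J}$ solve (1) from the initial values

$$z_j(s)=|\mathcal C_j(s)\cap J|/m_j(s).$$

Then $0\le z\le1$ and $\|\bar z_s\|^2_{L^2}\le\ell$. We claim that

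$$\int_J\bar z_t\ge\ell/4.\tag{14}$$

Each point $(s,y)\in P$ lies in a tile of side $\lambda\le\theta^{2/5}\ell$. By (7), both flanks of this tile contain marks at time $s$. So the cell containing $y$ lies within distance $(a+1)\theta^{2/5}\ell$ of $y$. For small $c_1$ this distance is below $\ell/4$, and hence $\bar z_s=1$ on the middle half of $J$.

By (12), $P$ contains at most $\theta(\ell/\lambda)^{5/2}$ tiles of side $\lambda$. Summing (10) over the powers of two $\lambda\le\ell$ gives

$$\int_J|G_t-G_s|\le\frac C\eta\sum_{\lambda\le\ell}\theta^{1/2}\lambda^{1/4}\ell^{7/4}\le\frac{C\theta^{1/2}}\eta\,\ell^2\le\frac{\ell^2}{16},$$

again for small $c_1$. For $y$ in the first quarter of $J$,

$$\int_J\bar z_t\ge G_t(y+3\ell/4)-G_t(y),\qquad G_s(y+3\ell/4)-G_s(y)\ge\ell/2.$$

Averaging over these $y$ gives $\int_J\bar z_t\ge\ell/2-(4/\ell)(\ell^2/16)$, which is (14).

**Step 6: a random target.** We use the counting principle of the hunter–rabbit lower bound (Adler et al., 2003; Babichenko et al., 2014). If one meeting produces many further meetings on average, then any meeting is unlikely.

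Suppose $(t,y)$ lies in the later half of a quiet $\ell$-strip with spatial interval $J$. Put

$$\psi_\ell(t,y)=\frac2{K\ell}\sum_s\bar z^{\,s,J}_t(y)\in[0,1],$$

where $s$ runs over the earlier half of the strip. Put $\psi_\ell=0$ elsewhere, and let $\psi=\sum_\ell\psi_\ell\le L$. By (14), $\psi_\ell$ has mean at least $1/8$ on each quiet $\ell$-strip. By (13), $\psi$ has mean at least $2^{-10}L$ on $Q$. Hence the set $\Gamma=\{\psi\ge2^{-11}L\}$ has area at least $2^{-11}|Q|$.

Define a random trajectory, independent of $X$, by

$$Y_k=Y^*+\sum_\ell\frac\ell2\,\chi_\ell\Big(\Big\lfloor\frac{2k}{K\ell}\Big\rfloor\Big)+\lambda_0\zeta_k,\qquad0\le k<H.$$

Here $Y^*$ is uniform among the left endpoints of the dyadic subintervals of $I_*$ of the largest scale. The $\chi_\ell(\cdot)$ are fair bits, the $\zeta_k$ are uniform on $[0,1)$, and all these variables are independent. Each $Y_k$ is uniform on $I_*$.

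Suppose $(t,Y_t)$ lies in the later half of an $\ell$-strip with interval $J$, and $s$ belongs to its earlier half. Then $Y_s$ and $Y_t$ share the bits of all scales above $\ell$. The remaining bits of $Y_s$, and $\zeta_s$, are not used at any instant $k\ge t$. So, given $(Y_k)_{k\ge t}$, the point $Y_s$ is uniform on $J$.

Now put

$$A=\{(t,\nu_t(Y_t)):(t,Y_t)\in\Gamma\},\qquad V=\sum_{s=0}^{H-1}\frac{\mathbb I\{Y_s\in\mathcal C_{X_s}(s)\}}{m_{X_s}(s)}.$$

Then $|A|\le H\le n$ and $\mathbb E|A|\ge2^{-11}H$. Since $\pi_i(s)/m_i(s)=1/\kappa$, we also have $\mathbb EV\le H/\kappa$.

The event that $t$ is the largest instant with $(t,X_t)\in A$ is determined by $(X_k,Y_k)_{k\ge t}$. Condition on these variables and suppose the event occurs. Let $(t,Y_t)$ lie in the later half of a quiet $\ell$-strip, and let $s$ belong to its earlier half. The $s$th term of $V$ then has conditional mean

$$\sum_j\Phi(t,s)_{X_t,j}\,\frac{|\mathcal C_j(s)\cap J|}{\ell\,m_j(s)}=\frac{\bar z_t^{\,s,J}(Y_t)}\ell.$$

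The earlier halves arising from different scales are disjoint sets of instants. So the conditional mean of $V$ is at least $K\psi(t,Y_t)/2\ge2^{-12}KL$. Summing over $t$ gives

$$\mathbb E\operatorname{cap}A\le\frac{2^{12}H}{\kappa KL}\le\frac{2^{23}}{\kappa KL}\,\mathbb E|A|.$$

Hence some nonempty realization of $A$ has $\operatorname{cap}A\le2^{23}|A|/(\kappa KL)$. Finally,

$$\kappa KL\ge\frac{4\Lambda}{\omega(B)}\cdot\frac{\theta L^2}{1280}\ge c\,\eta^2\Lambda\ge c\,\eta^2n\log^2n.$$

This proves (5) and the theorem. ∎

### 6.4. Proof of Theorem 3

Fix a rooted spanning tree of $\mathcal G$, and put $r=1+\lfloor\log n\rfloor$. If $\mathcal G$ has a Hamiltonian path, use that path, rooted at an end, and set $p=1$. Otherwise set $p=r$. We construct weights with $\gamma\le Cp^2nr^2$. It is convenient to use reversed time $\tau=-k$, in which the backward chain runs forward.

**Step 1: weights generated by patrols.** A *walk* is a sequence of nodes in which consecutive terms are equal or adjacent in the tree. A *patrol* is a periodic walk $(v_m)_{m\in\mathbb Z}$.

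Take finitely many patrols with positive *shares* summing to one, including a constant patrol at every node. Select a patrol $v$ according to its share. Independently, select a lag $d\ge0$ with $\mathbb P(d=j)=\frac13(\frac23)^j$. Put $\Xi_\tau=v_{\lfloor(\tau-d)/6\rfloor}$ and

$$\pi_i(k)=\mathbb P(\Xi_{-k}=i),\qquad w_{ij}(k)=\mathbb P(\Xi_{-k}=j\mid\Xi_{-k-1}=i).$$

These weights are periodic and supported on the tree, and $\pi$ is a positive absolute probability sequence.

A move from time $\tau$ to $\tau+1$ requires $\tau-d\equiv5\pmod6$. In that case the lags $d+1$ and $d+2$ give the same position at time $\tau$ and no move. Together they are $10/9$ times as likely as $d$. Hence $w_{ii}(k)\ge1/2$.

The *guard* of a patrol stands at $v_{\lfloor\tau/6\rfloor}$ at time $\tau$. A *peak* of the patrol is the node $v_m$ at time $\tau=6m+5$. Since $\mathbb P(d\le5)>0.9$, the value of $\pi$ at a peak is at least $0.9$ times the patrol's share.

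A walk $\xi$ has a *contact* at time $\tau$ if $\xi_\tau$ is the position of a guard at time $\tau$ or $\tau+1$. After its first contact, the backward chain stays in place for six steps with probability at least $2^{-6}$. It then visits a peak of that patrol.

**Step 2: forcing a contact.** We use a classical strategy for searching a tree with logarithmically many guards (see Parsons, 1978; Megiddo et al., 1988).

In a rooted subtree, choose at each internal node one child with the most descendants. Call the edges to the other children *light*. Every path from the root has at most $p-1$ light edges. Run a depth-first tour that always visits the chosen child last. For $j=0,\dots,p-1$, define a patrol as follows: on the path from the root to the tour's current node, it stands at the last node having at most $j$ light edges above it. Patrol $p-1$ follows the tour itself.

A visited node with an unvisited neighbor is always occupied by a guard. Indeed, either it is the current node, or the path to the current node leaves it through a light edge.

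It follows that every walk confined to the subtree has a contact during a complete tour. Suppose otherwise. The walk starts at an unvisited node, since the root is guarded. If $\xi_\tau$ is unvisited at time $\tau$, that node is still unvisited at time $\tau+1$, because there is no contact. Then $\xi_{\tau+1}$ is unvisited too, since otherwise it would be guarded. This is impossible once the tour has visited every node.

**Step 3: the patrols and their shares.** For each of the $r$ powers of two $q\le n$, partition the edges of the tree into at most $2n/q$ subtrees with at most $2q$ edges each. To do so, take a deepest node with at least $q$ edges below it. Each of its branches has at most $q$ edges. Remove branches until at least $q$ edges have been removed, and let them form one piece. Repeat, and make any remainder one more piece.

*Level $q$* consists of the $p$ patrols of Step 2 in every piece, repeated periodically, and a constant patrol at the root of every piece. At level $1$, use constant patrols at all nodes. Level $q$ has at most $4pn/q$ patrols. Put $\delta=1/(10p)$, and divide the share $\delta/r$ equally among them.

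A node common to two pieces is the root of one of them, so a walk without contacts stays in a single piece. By Step 2, every walk has a contact with level $q$ within $Cq$ steps. Put $b_q=50p^2nr/q$. Step 1 now gives the following property.

**(P)** *From any node and time, with probability at least $2^{-6}$, the backward chain visits within $Cq$ steps a pair $(k,i)$ with $\pi_i(k)\ge1/b_q$.*

The constant patrols of level $1$ also give $\pi_i(k)\ge1/b_1$ everywhere.

Divide the remaining share $1-\delta$ equally among the $p$ patrols of Step 2 for the whole tree. After each tour, these patrols pause at the root for $n$ terms. The tour crosses every edge in both directions, which gives the asserted strong connectivity.

At a peak of one of these patrols, $\pi\ge0.9(1-\delta)/p\ge8\delta$. At the end of a pause, the root has $\pi\ge(1-\delta)(1-(2/3)^{6n})\ge1-2\delta$. So a chain at such a peak misses the root at a given later end of pause with probability at most $2\delta/(8\delta)=1/4$.

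From every node, the chain reaches such a peak within $Cn$ steps with probability at least $2^{-6}$. Hence every product of $Cn$ consecutive matrices has a factor $\Phi(t,s)$ with a column whose entries are all at least $2^{-7}$. It follows that

$$\operatorname{osc}\Phi(k+Cn,k)v\le(1-2^{-7})\operatorname{osc}v\qquad\forall k,\ \forall v.\tag{15}$$

**Step 4: summing over the levels.** Fix $s$ and $j$. Put $z(k)=\Phi(k,s)\mathbf e_j/\pi_j(s)$ and $M(k)=\max_iz_i(k)$. Since $z\ge0$ and $\pi(k)^\top z(k)=1$, we have $z_i(k)\le1/\pi_i(k)$. In particular, $M(s)\le b_1$.

Apply optional stopping to the martingale $z_{X_k}(k)$ and use (P). For $k\ge s$, this gives

$$M(k+Cq)-b_q\le(1-2^{-6})\max\big(M(k)-b_q,\,0\big).$$

Thus, once $M\le4b_q$, a further $O(q)$ steps bring it down to $2b_q=4b_{2q}$. This stage contributes $O(qb_q)=O(p^2nr)$ to $\sum_k\operatorname{osc}z(k)$, and there are $r$ stages.

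After the last stage, $M\le Cp^2r$. By (15), the rest of the sum is $O(p^2nr)$. Lemma 3 now gives $\gamma\le Cp^2nr^2$. ∎

## 7. Conclusions and Perspectives

On the line with self-influence, the consensus property of recurrent averaging inequalities has an exact quantitative limit. For fixed $\eta\le1/2$ and $\varepsilon\le1/4$, varying the weights in time reduces the disagreement time from $\Omega(n^2/\varepsilon)$ to order $n\log^2n/\varepsilon$, and no further. The optimal weights use knowledge of the graph and a common clock, and they need not preserve the arithmetic mean. The constants and the exponent of $\eta$ have not been optimized.

Two questions remain open. The proof of Theorem 2 uses Assumption 1 only through (11), and we do not know whether the order $n\log^2n$ persists without it. For general connected graphs, the best achievable $\gamma$ lies between $cn$ and $Cn\log^4n$, and we do not know whether the line is the worst case.
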